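\documentclass[11pt]{article}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal I}
\newcommand{\Cc}{\mathcal C}
\newcommand{\bN}{\mathsf N}
\newcommand{\bO}{\mathsf O}
\newcommand{\bU}{\mathsf U}
\newcommand{\bD}{\mathsf D}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\begin{document}

\title{The common ground of DAE approaches beyond regularity.\\
\Large Rank conditions, Kronecker form and exact smoothness\\
for time-varying pairs of any size.}
\author{Claude}
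\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Est\'evez Schwarz, Lamour and M\"arz showed that the established frameworks for linear time-varying differential-algebraic equations agree on what a regular square system is. We drop both regularity and squareness. The rank conditions of the basic reduction, of the strangeness concept and of the derivative arrays remain equivalent, and they are equivalent to those of the tractability concept for the adjoint equation. They hold for an equation and its adjoint together exactly if the equation can be transformed, on its whole interval, into a Kronecker form with constant coefficients. This transformation costs at most $\max\{\mu,2\eta-1,2\varepsilon-1\}$ derivatives, where $\mu,\eta,\varepsilon$ are the largest orders of the nilpotent, overdetermined and underdetermined blocks. None of the three terms can be lowered. For regular equations of index $\mu$, coefficients of class $\Cc^\mu$ suffice for the strong standard canonical form, and $\Cc^{\mu-1}$ does not.
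\end{abstract}
\textbf{Keywords:} Differential-Algebraic Equation, Nonregular Pair, Adjoint Equation, Kronecker Form, Canonical Characteristic Values, Minimal Smoothness
\medskip\\
\textbf{AMS Subject Classification:} 34A09, 34A30, 15A21, 15A22

\tableofcontents

\section{Introduction}

\emph{When can the time dependence of a linear DAE be transformed away?} For an explicit ordinary differential equation a fundamental matrix always does this. For differential-algebraic equations (DAEs) the question matters because constant matrix pairs have been classified since Weierstra{\ss} and Kronecker \cite[Chapter XII]{Gant}, and the index concepts for variable coefficients are modelled on that classification.
\bigskip

We study equations
\begin{align}\label{DAE}
 Tx:=Ex'+Fx=q,\qquad E,F:\I\to\R^{n\times m},
\end{align}
on an interval $\I\subseteq\R$. The numbers $n$ of equations and $m$ of unknowns are arbitrary. Solutions need not exist, nor need they be unique.

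For $n=m$, the Main Equivalence Theorem of Est\'evez Schwarz, Lamour and M\"arz \cite[Theorem 8.1]{ELM}, which builds on \cite{HM23}, identifies thirteen definitions of regularity. The same authors then proved their conjecture that regular pairs have a strong standard canonical form, that is, one with a constant nilpotent part \cite{ELM2}, and showed how to compute it \cite{ELM3}. These results concern regular square pairs with ``sufficiently smooth'' coefficients. For rectangular pairs the strangeness and tractability concepts are known to differ \cite{CRR}, and \cite[Section 5.5]{ELM} leaves open how much of the equivalence survives.
\medskip

We answer this question in Theorem \ref{t.main}, with three findings.
\begin{itemize}
\item Without regularity the frameworks fall into two families, which are interchanged by passing to the adjoint DAE. Within a family the rank conditions are equivalent. Neither family implies the other. See Table \ref{tab}.
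\item The conditions of both families together are necessary and sufficient for equivalence to a constant pair. The characteristic values then count the Kronecker blocks and form a complete set of invariants.
\item The number of derivatives lost in this transformation has an explicit, optimal bound. This also sharpens the regular case in \cite{ELM,ELM2}.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & first family & second family\\ \hline
Basic reduction (Sec.~\ref{s.basic}) & of the DAE & of the adjoint\\
Strangeness (Sec.~\ref{s.strange}) & of the DAE & of the adjoint\\
Tractability (Sec.~\ref{s.tract}) & of the adjoint & of the DAE\\
Derivative arrays (Sec.~\ref{s.array}) & of the DAE & of the adjoint\\ \hline
Block orders detected & nilpotent, & nilpotent,\\
 & overdetermined & underdetermined\\ \hline
\end{tabular}
\caption{The two families of rank conditions.}\label{tab}
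\end{table}

Several earlier works border on ours. The reduction is that of Rabier and Rheinboldt \cite{RaRh}. We write it in terms of subspaces, which for constant pairs are Wong sequences, cf.\ \cite{BT}. Kunkel and Mehrmann \cite{KM96,KM} derived, for rectangular pairs with a strangeness index, a block triangular form with variable entries and the ranks of the derivative arrays. The adjoint of a regular DAE is regular with the same characteristics \cite{LM,HM23}. Brunovsk\'y \cite{Bru} obtained constant normal forms for time-varying control systems, which correspond to $E=[I\ \,0]$. Over a differential field, where neither rank changes nor finite smoothness occur, classifications of Kronecker type belong to the representation theory of bimodules \cite{Rin}. Further borrowed ideas are credited where they are used.
\medskip

Sections \ref{s.conv} and \ref{s.equiv} fix the terminology, and Section \ref{s.basic} introduces the reference concept. Sections \ref{s.direct} and \ref{s.array} compare it with the other frameworks. Section \ref{s.const} constructs the Kronecker form and counts the derivatives. After the examples in Section \ref{s.ex}, the results are assembled in Section \ref{s.main}.

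\section{Conventions for this paper}\label{s.conv}

Relations between matrix functions or subspaces are meant pointwise, and $^*$ denotes transposition. A \emph{$\Cc^k$-subspace} is a family of subspaces whose orthoprojector is of class $\Cc^k$ on $\I$. It has a $\Cc^k$ basis on all of $\I$. If a $\Cc^k$ matrix function $M$ has constant rank, then $\ker M$ and $\im M$ are $\Cc^k$-subspaces and the Moore--Penrose inverse $M^+$ is $\Cc^k$. We use these standard facts freely, see \cite[Theorem 3.9]{KM} and \cite[Appendix A]{CRR}. A \emph{section} of a $\Cc^1$-subspace $V$ is a $\Cc^1$ function $x$ with $x(t)\in V(t)$ for all $t$.

\emph{Sufficiently smooth} means of class $\Cc^s$ with a finite $s$ that is large enough in terms of $m$ and $n$. Such an $s$ exists because all our procedures become stationary after a bounded number of steps. In Section \ref{s.const} every derivative is counted.

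For $E\in\Cc^1$, the \emph{adjoint} pair and its operator are
\[
 \{E^\sharp,F^\sharp\}=\{-E^*,\,F^*-{E^*}'\},\qquad T^\sharp y=-(E^*y)'+F^*y .
\]
Everything belonging to the adjoint carries the label $\sharp$. We have $T^{\sharp\sharp}=T$ and the Lagrange identity
\begin{align}\label{Lagrange}
 y^*Tx-(T^\sharp y)^*x=(y^*Ex)' .
\end{align}

\section{Comments on equivalence and constant pairs}\label{s.equiv}

As in \cite[Section 3]{ELM}, an \emph{equivalence transformation} consists of pointwise nonsingular matrix functions $K\in\Cc^1$ and $L\in\Cc^0$. It replaces $\{E,F\}$ by $\{LEK,\,LFK+LEK'\}$, that is, $T$ by $L\circ T\circ K$. If also $L\in\Cc^1$, then $T^\sharp$ is replaced by $K^*\circ T^\sharp\circ L^*$.

We denote block diagonal composition by $\oplus$ and use the constant blocks
\[
 \bD=\{1,0\},\quad \bN_p=\{J_p,I_p\},\quad
 \bO_p=\left\{\begin{bmatrix}I_p\\0\end{bmatrix},\begin{bmatrix}0\\I_p\end{bmatrix}\right\},\quad
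 \bU_p=\bigl\{[0\ \,I_p],[I_p\ \,0]\bigr\}.
\]
Here $J_p$, $p\ge1$, is the upper triangular nilpotent Jordan block of order $p$. For $p\ge0$, the overdetermined block $\bO_p$ has size $(p+1)\times p$ and the underdetermined block $\bU_p$ has size $p\times(p+1)$. Thus $\bO_0$ is a zero row and $\bU_0$ is a zero column. Up to signs and ordering, taking adjoints preserves $\bD$ and $\bN_p$ and interchanges $\bO_p$ and $\bU_p$. We call
\begin{align}\label{KCF}
 \bD^{\oplus d}\oplus\bigoplus_{p\ge1}\bN_p^{\oplus\alpha_p}
 \oplus\bigoplus_{p\ge0}\bO_p^{\oplus\beta_p}\oplus\bigoplus_{p\ge0}\bU_p^{\oplus\gamma_p}
\end{align}
a \emph{Kronecker form}.

Transformations will be constructed column by column. A \emph{chain} is a list of vector functions $w_0,x_1,w_1,\dots,x_k,w_k$ with
\begin{align}\label{chain}
 Ex_i=w_{i-1},\qquad Tx_i=w_i,\qquad i=1,\dots,k .
\end{align}
The left end $w_0$ or the right end $w_k$ is \emph{closed} if it vanishes identically, and \emph{open} otherwise. Four types are admitted:
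\begin{center}
\begin{tabular}{l|cccc}
 left end & open & closed & open & closed\\
 right end & closed & open & open & closed\\
 length & $k=1$ & $k\ge1$ & $k\ge0$ & $k\ge1$\\ \hline
 type & $\bD$ & $\bN_k$ & $\bO_k$ & $\bU_{k-1}$
\end{tabular}
\end{center}
A \emph{Kronecker frame} is a family of such chains in which the $x$-vectors form a basis of $\R^m$ and the $w$-vectors, closed ends omitted, form a basis of $\R^n$. Taking these bases as the columns of $K$ and $L^{-1}$, we see that a Kronecker frame is the same thing as a transformation into \eqref{KCF}.

\section{The basic reduction without regularity}\label{s.basic}

\subsection{Reducible pairs and their characteristic values}

In this subsection $E$ and $F$ need only be continuous. Put $V_0=\R^m$ and $R_0=\R^n$. As long as $V_j$ is a $\Cc^1$-subspace, define
\begin{align}\label{VR}
 R_{j+1}=EV_j,\qquad
 V_{j+1}(t)=\{x(t):\ x\text{ is a section of }V_j,\ (Tx)(t)\in R_{j+1}(t)\}.
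\end{align}
If $\Gamma$ is a basis of $V_j$, then $T(\Gamma\xi)=(T\Gamma)\xi+E\Gamma\xi'$. Hence the class of $(Tx)(t)$ modulo $R_{j+1}(t)$ depends only on $x(t)$, and linearly so. Both sequences decrease, and $T$ maps sections of $V_j$ into $R_j$. We write
\[
 m_j=\dim V_j,\qquad n_j=\dim R_j,\qquad r=n_1=\rank E .
\]
Expressed in bases of $V_j$ and $R_j$, the restriction of $T$ is the $j$th pair $\{E_j,F_j\}$ of the reduction in \cite{RaRh} and \cite[Section 4.1]{ELM}. It satisfies
\begin{align}\label{ranks}
 \rank E_j=n_{j+1},\qquad \rank[E_j\ F_j]=n_{j+1}+m_j-m_{j+1}.
\end{align}

\begin{definition}
The pair $\{E,F\}$ is \emph{reducible} if all $V_j$ are $\Cc^1$-subspaces and all $n_j$ are constant. Its \emph{characteristic values} are
\begin{align*}
 \theta_{j-1}&=\dim(\ker E\cap V_j)=m_j-n_{j+1}, && j\ge0,\\
 \alpha_p&=\theta_{p-2}-\theta_{p-1}, && p\ge1,\\
 \beta_p&=n_p-\rank[E_p\ F_p]=(n_p-m_p)-(n_{p+1}-m_{p+1}), && p\ge0 .
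\end{align*}
If the adjoint is reducible, we set $\gamma_p=\beta_p^\sharp$.
\end{definition}

For sufficiently smooth pairs, reducibility just says that all ranks \eqref{ranks} are constant. Once $V_{j+1}=V_j$, the sequence $V_j$ is stationary, and this happens for some $j\le m$. We denote the final value of $\theta_j$ by $\theta_\infty$. It is also the final value of $m_j-n_j$, so telescoping gives
\begin{align}\label{telescope}
 m_j-m_{j+1}=\sum_{p>j}(\alpha_p+\beta_p).
\end{align}

A pair is \emph{regular} in the sense of \cite[Definition 4.4]{ELM} precisely if it is reducible, $n=m$, and all $\beta_p$ vanish. Then $\theta_\infty=0$, the numbers $r,\theta_0,\theta_1,\dots$ are the canonical characteristics of \cite{ELM}, and the index is the largest $p$ with $\alpha_p>0$. A nonsingular $E$ counts as index zero.

\begin{lemma}\label{l.inv}
\begin{description}
\item[(1)] An equivalence transformation replaces $V_j$ by $K^{-1}V_j$ and $R_j$ by $LR_j$. It preserves reducibility and the values $\theta_j,\alpha_p,\beta_p$.
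\item[(2)] If two of the pairs $\mathsf P$, $\mathsf Q$, $\mathsf P\oplus\mathsf Q$ are reducible, so is the third, and the characteristic values add.
\item[(3)] Constant pairs are reducible. Among the $\alpha$- and $\beta$-values, the only nonzero one is $\alpha_p=1$ for $\bN_p$ and $\beta_p=1$ for $\bO_p$.
\item[(4)] If $E$ has full row rank, the pair is reducible and all $\alpha_p,\beta_p$ vanish.
\end{description}
\end{lemma}
\begin{proof}
The recursion \eqref{VR} commutes with transformations and with direct sums, and it produces constant subspaces from constant pairs. For $\bN_p$ and $\bO_p$, the space $V_j$ is spanned by the $x_i$ and $R_j$ by the $w_i$ with $i\le p-j$. In (4) we have $V_j=\R^m$ and $R_j=\R^n$ for all $j$.
\end{proof}

In particular, the multiplicities $\alpha_p,\beta_p,\gamma_p$ in \eqref{KCF} are the characteristic values of the same name.

\subsection{A partly constant form}

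The next proof lengthens chains by induction over the range, like Filippov's proof of the Jordan normal form \cite{Fil}.

\begin{proposition}\label{p.half}
A sufficiently smooth pair is reducible if and only if it is equivalent to a direct sum of blocks $\bN_p$, blocks $\bO_p$, and one possibly time-varying pair $\{E_\circ,F_\circ\}$ in which $E_\circ$ has full row rank.
\end{proposition}
\begin{proof}
Such a sum is reducible by Lemma \ref{l.inv}. For the converse we use induction on $n$. If $R_1=\R^n$, there is nothing to prove. Otherwise the induction hypothesis applies to $\{E_1,F_1\}$. It yields bases of $V_1$ and $R_1$ that consist of a part belonging to $\{E_\circ,F_\circ\}$ and of chains with open right ends. These right ends form a basis of $R_1$ modulo $R_2=EV_1$.

Lengthen each chain by $x_{k+1}=E^+w_k$ and $w_{k+1}=Tx_{k+1}$. Since $E$ induces an isomorphism $\R^m/(V_1+\ker E)\to R_1/R_2$, the vectors $x_{k+1}$ form a basis of $\R^m$ modulo $V_1+\ker E$. Next take a basis of the orthogonal complement of $\ker E\cap V_1$ in $\ker E$, and add a chain $0,x,Tx$ for each of its members $x$. The new $x$-vectors now form a basis of $\R^m$ modulo $V_1$.

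We have $Tx\equiv Fx$ modulo $R_1$, and $V_1=\{z:Fz\in R_1\}$. So the new $w$-vectors are independent modulo $R_1$. We complete the $w$-vectors to a basis of $\R^n$ by chains of type $\bO_0$.
\end{proof}

\section{Further direct concepts}\label{s.direct}

In this section and the next, the pair is sufficiently smooth.

\subsection{Strangeness index}\label{s.strange}

Let $Z$ be a basis of $(\im E)^\perp$. The strangeness concept uses the values
\[
 r^S=\rank E,\quad a^S=\rank(Z^*F|_{\ker E}),\quad s^S=\rank Z^*F-a^S,\quad v^S=n-r^S-a^S-s^S .
\]
If they are constant, then by \cite[Theorem 3.11]{KM} the DAE is equivalent to
\begin{equation}\label{Sform}
\begin{gathered}
 x_1'+F_{12}x_2+F_{14}x_4=q_1,\qquad x_2'+F_{24}x_4=q_2,\\
 x_3=q_3,\qquad x_1=q_4,\qquad 0=q_5,
\end{gathered}
\end{equation}
with $s^S$, $r^S-s^S$, $a^S$, $s^S$ and $v^S$ equations. Deleting the term $x_1'$ gives the next pair. The \emph{strangeness index is well defined} if the values $r_j^S,a_j^S,s_j^S$ of all successive pairs are constant. It is then $\mu^S=\min\{j:s_j^S=0\}$ \cite[Definition 3.15]{KM}.

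\begin{proposition}\label{p.strange}
The strangeness index is well defined if and only if the pair is reducible. In that case
\begin{align}\label{Svalues}
 r_j^S=n_{j+1},\quad s_j^S=n_{j+1}-n_{j+2},\quad a_j^S+s_j^S=m-m_{j+1},\quad v_j^S=\sum_{p\le j}\beta_p .
\end{align}
\end{proposition}
\begin{proof}
Since $V_1=\ker Z^*F$, at every point $a^S+s^S=m-m_1$ and $a^S=(m-n_1)-(m_1-n_2)$, with $n_2=\dim EV_1$. This is \eqref{Svalues} for $j=0$.

Suppose these values are constant and pass to \eqref{Sform}. There $V_1=\{x_1=0,\ x_3=0\}$, the space $R_2$ is the coordinate space of the second block of equations, and
\[
 V_2=\{x_1=0,\ x_3=0,\ F_{12}x_2+F_{14}x_4=0\}.
\]
Mark the objects of the next pair by a tilde. Inspection shows $\tilde R_1=R_2$ and $\tilde V_1=V_2$. Moreover $\tilde E=E$ on $V_1$, and $\tilde T=T$ on sections of $V_1$. Hence $\tilde R_j=R_{j+1}$ and $\tilde V_j=V_{j+1}$ for $j\ge1$, as far as either side is defined. By induction, \eqref{Svalues} holds pointwise at level $j$ whenever the values at the earlier levels are constant. Both directions follow.
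\end{proof}

\subsection{Tractability concept}\label{s.tract}

We recall the matrix function sequence of \cite{CRR} in the form of \cite[Section 5.4]{ELM}. It makes sense for any $n$ and $m$. Let $E$ have constant rank, and let $D$ and $P_0$ be $\Cc^1$ projector functions along $N_0=\ker E$. Put
\[
 D^-=\Pi_0=P_0,\qquad Q_0=I-P_0,\qquad G_0=E,\qquad B_0=F-ED',
\]
so that $ED=ED^-=E$ and $D^-D=P_0$. For $i\ge1$ let
\[
 G_i=G_{i-1}+B_{i-1}Q_{i-1},\qquad N_i=\ker G_i,\qquad W_i=N_0+\dots+N_{i-1}.
\]
Choose a projector $Q_i$ onto $N_i$ that vanishes on a complement of $W_i\cap N_i$ in $W_i$, and set
\[
 P_i=I-Q_i,\quad \Pi_i=\Pi_{i-1}P_i,\quad B_i=B_{i-1}P_{i-1}-G_iD^-(D\Pi_iD^-)'D\Pi_{i-1}.
\]
Level $i$ is \emph{admissible} if $r_i^T=\rank G_i$ and $u_i^T=\dim(W_i\cap N_i)$ are constant, $\Pi_i$ is continuous, and $D\Pi_iD^-$ is $\Cc^1$. We say that the pair \emph{has an admissible sequence} if $E$ has constant rank and all levels can be made admissible. No $G_i$ is required to be nonsingular.

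Put $W_0=\{0\}$ and $U_i=G_iW_i$. These subspaces can be described without projectors. The congruence \eqref{cong} in the proof is a coarse form of the rearrangement in \cite[Proposition 2.23]{CRR}.

\begin{lemma}\label{l.tract}
If the levels below $i$ are admissible, then
\begin{gather}
 U_i(t)=\{(Tx)(t):x\text{ is a section of }W_i\},\qquad W_{i+1}=\{z:Ez\in U_i\},\label{WU}\\
 u_i^T=\dim W_i-\dim U_i,\qquad m-r_i^T=\dim W_{i+1}-\dim U_i.\label{WUdim}
\end{gather}
\end{lemma}
\begin{proof}
The formulas \eqref{WUdim} follow from $U_i=G_iW_i$ and $W_{i+1}=W_i+\ker G_i$.

The choice of $Q_i$ gives $Q_iW_i\subseteq W_i$ and $P_iW_{i+1}\subseteq W_i$. By induction,
\[
 \ker\Pi_i=W_{i+1},\qquad \im(I-\Pi_i)\subseteq W_{i+1},\qquad B_iW_i=\{0\}.
\]
At an admissible level $D\Pi_i=(D\Pi_iD^-)D$ is $\Cc^1$, and so is its kernel $W_{i+1}$.

We prove \eqref{WU} by induction, together with $\im(G_i-E)\subseteq U_i$ and, if level $i$ is admissible,
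\begin{align}\label{cong}
 Tx\equiv E(D\Pi_ix)'+B_ix \pmod{U_i}\qquad\text{for all }x\in\Cc^1 .
\end{align}
For $i=0$ all this is clear. Assume it for an admissible level $i$.

We have $G_{i+1}=G_i$ on $W_i$ and $G_{i+1}=B_i$ on $N_i$. Therefore
\[
 U_{i+1}=U_i+B_iN_i=U_i+B_iW_{i+1},\qquad \im(G_{i+1}-E)\subseteq U_{i+1}.
\]
The space $W_{i+2}=W_{i+1}+\ker G_{i+1}$ is the preimage of $U_{i+1}$ under $G_{i+1}$, hence also under $E$. For sections $x$ of $W_{i+1}$, \eqref{cong} reads $Tx\equiv B_ix$. The sections of $W_i\subseteq W_{i+1}$ already produce all of $U_i$. This proves \eqref{WU} for $i+1$.

Now let level $i+1$ be admissible and compute modulo $U_{i+1}$. Then $G_{i+1}D^-\equiv E$ and $B_iP_i\equiv B_i$. Also $E\Pi_{i+1}\equiv E$, because $EW_{i+2}\subseteq U_{i+1}$. Using $D\Pi_{i+1}=(D\Pi_{i+1}D^-)D\Pi_i$ we obtain
\begin{align*}
 E(D\Pi_{i+1}x)'&\equiv E(D\Pi_{i+1}D^-)'D\Pi_ix+E(D\Pi_ix)',\\
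 B_{i+1}x&\equiv B_ix-E(D\Pi_{i+1}D^-)'D\Pi_ix .
\end{align*}
Adding the two lines gives \eqref{cong} for $i+1$.
\end{proof}

\begin{proposition}\label{p.tract}
A pair has an admissible sequence if and only if its adjoint is reducible. In that case $V_i^\sharp=U_i^\perp$, $R_i^\sharp=W_i^\perp$, and
\[
 r_i^T=n-\theta_{i-1}^\sharp,\qquad u_i^T=\sum_{p<i}\gamma_p .
\]
\end{proposition}
\begin{proof}
Both conditions include constant rank of $E$, and the subspace identities hold for $i=0$. Suppose the levels up to $i$ are admissible and $V_i^\sharp=U_i^\perp$ is a smooth subspace. By \eqref{WU},
\[
 R_{i+1}^\sharp=E^*U_i^\perp=W_{i+1}^\perp .
\]
For sections $y$ of $U_i^\perp$ and $x$ of $W_{i+1}$ we have $y^*Ex=0$, so \eqref{Lagrange} gives $(T^\sharp y)^*x=y^*Tx$. Hence $(T^\sharp y)(t)\perp W_{i+1}(t)$ exactly if $y(t)\perp U_{i+1}(t)$. Since $U_i\subseteq U_{i+1}$, this means $V_{i+1}^\sharp=U_{i+1}^\perp$. It follows that $E^*V_{i+1}^\sharp=W_{i+2}^\perp$.

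By \eqref{WUdim}, the values $r_{i+1}^T,u_{i+1}^T$ are therefore constant exactly if $m_{i+1}^\sharp,n_{i+2}^\sharp$ are constant. In that case $V^\sharp_{i+1}$ is smooth. If the earlier projectors were chosen smooth, then $Q_{i+1}$ can be chosen smooth as well, which makes level $i+1$ admissible. This proves both directions. The formulas follow by inserting $\dim W_i=m-n_i^\sharp$ and $\dim U_i=n-m_i^\sharp$ into \eqref{WUdim}.
\end{proof}

\section{Rank conditions for derivative arrays}\label{s.array}

The array functions $\mathcal E_{[k]}$ and $\mathcal F_{[k]}$ are defined by
\[
 \begin{bmatrix}Tx\\ \vdots\\ (Tx)^{(k)}\end{bmatrix}
 =\mathcal F_{[k]}\,x+\mathcal E_{[k]}\begin{bmatrix}x'\\ \vdots\\ x^{(k+1)}\end{bmatrix},
\]
and $S_{[k]}=\{z:\mathcal F_{[k]}z\in\im\mathcal E_{[k]}\}$. It is known that a well-defined strangeness index forces constant ranks of the arrays \cite{KM96}, \cite[Theorem 3.30]{KM}. The following pointwise computation gives the converse too.

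\begin{proposition}\label{p.array}
If $m_j$ and $n_j$ are constant for $j\le k$, then at every point $S_{[k]}=V_{k+1}$ and
\begin{align}\label{arrayranks}
 \dim\ker\mathcal E_{[k]}=\sum_{j=0}^k(m_j-n_{j+1}),\qquad
 \rank[\mathcal F_{[k]}\ \mathcal E_{[k]}]=\rank\mathcal E_{[k]}+m-m_{k+1}.
\end{align}
The pair is reducible if and only if $\mathcal E_{[k]}$ and $[\mathcal F_{[k]}\ \mathcal E_{[k]}]$ have constant rank for $k=0,\dots,m$.
\end{proposition}
\begin{proof}
The second formula follows from $S_{[k]}=V_{k+1}$. Fix $t$, and let $\mathcal J_k(T)$ be the space of jets $(x(t),\dots,x^{(k+1)}(t))$ with $(Tx)^{(i)}(t)=0$ for $i\le k$. The map $\mathcal J_k(T)\to\R^m$ that selects $x(t)$ has image $S_{[k]}(t)$, and its kernel is isomorphic to $\ker\mathcal E_{[k]}(t)$. By the Leibniz rule, smooth transformations respect this description.

For $k=0$ the claims are the definitions. For $k\ge1$ we may assume $V_1=\R^{m_1}\times\{0\}$ and $R_1=\R^{n_1}\times\{0\}$. Then
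\[
 T(x_1,x_2)=(T_1x_1+E_{12}x_2'+F_{12}x_2,\ F_{22}x_2),
\]
where $T_1$ belongs to $\{E_1,F_1\}$, $F_{22}$ is injective, and $[E_1\ E_{12}]$ is surjective. The conditions on the second component say that $x_2^{(i)}(t)=0$ for $i\le k$. Those of order $i<k$ on the first component then say that the $k$-jet of $x_1$ lies in $\mathcal J_{k-1}(T_1)$. The remaining condition prescribes $[E_1\ E_{12}]x^{(k+1)}(t)$ and can always be met.

Thus $\mathcal J_k(T)$ maps onto $\mathcal J_{k-1}(T_1)$ with a kernel of dimension $m-n_1$, and $x(t)=(x_1(t),0)$. Induction on $k$ gives $S_{[k]}=V_{k+1}$ and \eqref{arrayranks}.

Given constant dimensions up to level $k$, the two ranks at level $k$ are constant exactly if $n_{k+1}$ and $m_{k+1}$ are. Since the reduction becomes stationary by level $m$, the last assertion follows.
\end{proof}

\section{Transformation to constant coefficients}\label{s.const}

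Proposition \ref{p.half} shortens nilpotent chains at one end only, which wastes derivatives. We now shorten them at both ends in a single step.

\begin{theorem}\label{t.const}
Let $s\ge1$ and $\lambda\ge0$ be integers.
\begin{description}
\item[(1)] Let $E\in\Cc^s$, $F\in\Cc^{s-1}$ and $s\ge\lambda+1$. Let the pair and its adjoint be reducible, with
\begin{align}\label{bound}
 \alpha_p=\alpha_p^\sharp=0\ \text{ for }p>\lambda,\qquad \beta_p=\gamma_p=0\ \text{ for }2p-1>\lambda .
\end{align}
Then there is a transformation into Kronecker form with $K,L\in\Cc^{s-\lambda}$.
\item[(2)] Let $E,F\in\Cc^s$ and $s\ge\lambda$. Let the pair be regular with index at most $\lambda$. Then there is a transformation into Kronecker form with $K\in\Cc^{s-\lambda+1}$ and $L\in\Cc^{s-\lambda}$.
\end{description}
\end{theorem}

We treat both cases at once, with $\delta=0$ in case (1) and $\delta=1$ in case (2). Thus $F\in\Cc^{s-1+\delta}$ and $s+\delta\ge\lambda+1$. A transformation or a frame has \emph{class $b$} if $K\in\Cc^{b+\delta}$ and $L\in\Cc^b$. We have to find a Kronecker frame of class $s-\lambda$. The hypotheses of the theorem are in force throughout the section.

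\subsection{Core pairs and the two-sided reduction}

A \emph{core pair} acts on $x=(\xi,u)$, $\xi\in\R^r$, by
\begin{align}\label{core}
 E(\xi,u)=(\xi,0),\qquad T(\xi,u)=(\nabla\xi+Bu,\ C\xi),\qquad \nabla\xi=\xi'+A\xi,
\end{align}
where $B$ has full column rank, $C$ has full row rank, $A,B\in\Cc^{s-1}$ and $C\in\Cc^{s-1+\delta}$.

\begin{lemma}\label{l.core}
If $\lambda\ge1$, a transformation of class $s-1$ turns the pair into a direct sum of a core pair and blocks $\bN_1,\bO_0,\bU_0$.
\end{lemma}
\begin{proof}
Note that $s-1+\delta\ge1$. With $K,L\in\Cc^s$ we first reach
\begin{align}\label{semi}
 E=\begin{bmatrix}I_r&0\\0&0\end{bmatrix},\qquad F=\begin{bmatrix}A&B\\C&M\end{bmatrix}.
\end{align}
Here $A,B\in\Cc^{s-1}$. The lower rows of $LEK'$ vanish, so $C,M\in\Cc^{s-1+\delta}$. The kernel of $M$ has the constant dimension $\theta_0$. Hence $\Cc^{s-1+\delta}$ changes of $u$ and of the lower equations give $M=\diag(I,0)$. Partition $u$, $B$ and $C$ accordingly, take $u_1+C_1\xi$ as a new variable, and remove it from the upper equations by a $\Cc^{s-1}$ row operation. These changes of variables affect only $u$, so no derivatives arise. They split off blocks $\bN_1$ and leave a pair \eqref{semi} with $M=0$ and the same smoothness.

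Now $\im C$ has the constant codimension $\beta_0$. If $\delta=0$, all transformations so far are $\Cc^1$, and the same statement for the adjoint gives $\dim\ker B=\gamma_0$.

If $\delta=1$, then $B$ is injective. Indeed, let $B(t)u=0$ and suppose that $(0,u)\in V_j(t)$. The space $\ker E\cap V_j$ has constant dimension, so it is a $\Cc^1$-subspace and has a section $x$ with $x(t)=(0,u)$. Then $(Tx)(t)=(B(t)u,0)=0$, and so $(0,u)\in V_{j+1}(t)$. By induction $(0,u)$ lies in every $V_j(t)$. As $\theta_\infty=0$, we get $u=0$.

Bases of $\im C$, of $\ker B$ and of their orthogonal complements split off the zero rows and columns. They have the required class.
\end{proof}

By Lemma \ref{l.inv}, the core pair inherits the hypotheses on reducibility and on the characteristic values.

Let $\Phi\in\Cc^{s-1+\delta}$ be a basis of $\ker C$ and $\Psi\in\Cc^{s-1}$ a basis of $\ker B^*$. We define the \emph{inner pair} by
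\[
 \hat E=\Psi^*\Phi,\qquad \hat T\hat x=\Psi^*\nabla(\Phi\hat x),\qquad\text{so that}\quad \hat F=\Psi^*(\Phi'+A\Phi).
\]
For constant coefficients this is the zero pencil of linear systems theory \cite{KK}.

\begin{lemma}\label{l.inner}
Let $s\ge2$. The inner pair satisfies $\hat E\in\Cc^{s-1}$ and $\hat F\in\Cc^{s-2+\delta}$. It is reducible with $\hat\alpha_p=\alpha_{p+2}$ and $\hat\beta_p=\beta_{p+1}$. If $\delta=0$, the same relations hold between the adjoints. If $\delta=1$, the inner pair is regular.
\end{lemma}
\begin{proof}
The smoothness is evident. For the core pair write $R_j=H_j\times\{0\}$, $j\ge1$. Each $H_j$ is a $\Cc^1$-subspace, because it is the image of $V_{j-1}$ under a constant matrix and has constant dimension. We have $V_1=\{(z,u):Cz=0\}$ and $H_2=\ker C$. We claim that, for $j\ge2$,
\begin{align}\label{Vcore}
 V_j(t)=\{(\xi(t),u):\ \xi\text{ is a section of }H_j,\ (\nabla\xi)(t)+B(t)u\in H_j(t)\}.
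\end{align}
The condition on the right depends on $\xi$ only through $\xi(t)$. The right-hand side lies in $V_{j-1}(t)$: this is clear for $j=2$, and for $j>2$ it follows by induction from $H_j\subseteq H_{j-1}$. If $x=(\xi,u)$ is a section of $V_{j-1}$, then $\xi$ is a section of $H_j\subseteq\ker C$ and $Tx=(\nabla\xi+Bu,0)$. So \eqref{Vcore} is just \eqref{VR}.

Since $\im B=\ker\Psi^*$, projecting \eqref{Vcore} onto the first component gives
\[
 H_{j+1}(t)=\{\xi(t):\ \xi\text{ is a section of }H_j,\ (\Psi^*\nabla\xi)(t)\in(\Psi^*H_j)(t)\}.
\]
This is the recursion \eqref{VR} of the inner pair. Hence $H_{j+2}=\Phi\hat V_j$ for $j\ge0$. In particular, $\hat V_j$ is a $\Cc^1$-subspace and $\hat m_j=n_{j+2}$.

Both $\ker\hat E\cap\hat V_j$ and, by \eqref{Vcore}, $\ker E\cap V_{j+2}$ are isomorphic to $\im B\cap H_{j+2}$. Thus $\hat\theta_{j-1}=\theta_{j+1}$ is constant, the inner pair is reducible, and $\hat\alpha_p=\alpha_{p+2}$.

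Further, $\hat n_j=n_{j+1}-\theta_j$. For $j=0$ this reads $\hat n_0=r-\rank B$, and for $j\ge1$ it reads $\hat n_j=\hat m_{j-1}-\hat\theta_{j-2}$. Consequently
\[
 \hat n_j-\hat m_j=n_{j+1}-\theta_j-n_{j+2}=n_{j+1}-m_{j+1}.
\]
This gives $\hat\beta_p=\beta_{p+1}$. It also shows that the inner pair of a regular pair is square, and hence regular.

For $\delta=0$, the operator $-T^\sharp$ has the form \eqref{core} with $(-A^*,-C^*,-B^*)$ in place of $(A,B,C)$. Its inner operator is $-\hat T^\sharp$. So the argument applies to the adjoints as well.
\end{proof}

\begin{lemma}\label{l.lift}
Let $2-\delta\le b\le s-1$. If the inner pair has a Kronecker frame of class $b$, then the core pair has one of class $b-1$.
\end{lemma}
\begin{proof}
For a chain $\hat w_0,\hat x_1,\dots,\hat x_k,\hat w_k$ of the given frame put
\[
 \xi_i=\Phi\hat x_i\in\Cc^{b+\delta}\quad(1\le i\le k),\qquad \xi_{k+1}=(\Psi^*)^+\hat w_k\in\Cc^b .
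\]
For $1\le i\le k$ we have $C\xi_i=0$ and $\Psi^*\xi_{i+1}=\hat w_i=\Psi^*\nabla\xi_i$, so $\xi_{i+1}-\nabla\xi_i\in\im B$. Therefore
\[
 x_i=\bigl(\xi_i,\ B^+(\xi_{i+1}-\nabla\xi_i)\bigr)\quad(1\le i\le k),\qquad w_i=(\xi_{i+1},0)\quad(0\le i\le k)
\]
satisfy \eqref{chain} for the core pair. We lengthen this chain as follows.
\begin{itemize}
\item If the right end was open, append $x_{k+1}=(\xi_{k+1},0)$ and $w_{k+1}=(\nabla\xi_{k+1},C\xi_{k+1})$.
\item If the left end was closed, then $\xi_1\in\im B$. Prepend $w_{-1}=0$ and $x_0=(0,B^+\xi_1)$.
\end{itemize}
The types $\bD,\bN_p,\bO_p,\bU_p$ become $\bD,\bN_{p+2},\bO_{p+1},\bU_{p+1}$.

The space $\im B\cap\ker C=\Phi\ker\hat E$ has constant dimension. Take a $\Cc^{s-1}$ basis of its orthogonal complement in $\im B$. For each member $\zeta$ add the chain of type $\bN_2$ that arises from $k=0$, $\xi_1=\zeta$, $w_0=(\zeta,0)$ by both lengthenings. All $x$-vectors are now of class $\Cc^{b-1+\delta}$, and all $w$-vectors are of class $\Cc^{b-1}$.

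It remains to check that we have bases. Taken over all chains:
\begin{description}
\item[(a)] The $\xi_i$ with $i\le k$ form a basis of $\ker C$.
\item[(b)] The $\xi_{k+1}$ of the chains with open right end form a basis of $\R^r$ modulo $\ker C$. Indeed, the open ends $\hat w_k$ form a basis modulo $\im\hat E=\Psi^*\ker C$. So their lifts form a basis modulo $\ker C+\im B$, and the vectors $\zeta$ supply the rest.
\item[(c)] The $\xi_1$ of the chains with closed left end form a basis of $\im B$. Indeed, the corresponding $\hat x_1$ form a basis of $\ker\hat E$, and again the vectors $\zeta$ supply the rest.
\end{description}
By (c), the vectors $x_0$ form a basis of $\ker E$. By (a) and (b), $E$ maps the other $x$-vectors to a basis of $\R^r\times\{0\}$. So the $x$-vectors form a basis. The basis of $\R^r\times\{0\}$ just found consists of all nonzero $w$-vectors except the appended $w_{k+1}$. The second components $C\xi_{k+1}$ of the latter form a basis by (b), since $C$ is surjective. So the $w$-vectors form a basis too.
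\end{proof}

\subsection{Counting the derivatives}

\begin{proof}[Proof of Theorem \ref{t.const}]
We use induction on $\lambda$.

\emph{Case $\lambda=0$.} If $\delta=1$, then $E$ is nonsingular. Take a fundamental matrix $K\in\Cc^{s+1}$ of $Tx=0$, and $L=(EK)^{-1}$. If $\delta=0$, pass to \eqref{semi}. By \eqref{telescope}, $V_1=V_0$ and $V_1^\sharp=V_0^\sharp$, so $B$, $C$ and $M$ vanish. A fundamental matrix of $\xi'+A\xi=0$ is of class $\Cc^s$ and removes $A$.

\emph{Case $\lambda=1$.} By Lemma \ref{l.core} it suffices to treat a core pair. If $\delta=1$, this pair is regular with index at most one and $\ker E\subseteq V_1$. So $u$ and $C$ are absent, and a $\Cc^s$ fundamental matrix of $\nabla\xi=0$ gives the frame.

Let $\delta=0$. By \eqref{telescope}, $V_2=V_1$. By \eqref{Vcore}, this means that $\im B\subseteq\ker C$ and that $\nabla$ maps sections of $\ker C$ into $\ker C$. Likewise $y\mapsto y'-A^*y$ preserves $\ker B^*$. The identity $(y^*\xi)'=(y'-A^*y)^*\xi+y^*\nabla\xi$ then shows that $\nabla$ preserves $\im B$. Hence $\nabla\xi=0$ has a fundamental system of class $\Cc^s$ that contains bases of $\im B$ and of $\ker C$. Each member $\xi$ gives a chain:
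\begin{align*}
 \xi\in\im B:&\quad 0,\ (0,B^+\xi),\ (\xi,0),\ (\xi,0),\ 0 &&\text{of type }\bU_1,\\
 \xi\in\ker C\setminus\im B:&\quad (\xi,0),\ (\xi,0),\ 0 &&\text{of type }\bD,\\
 \xi\notin\ker C:&\quad (\xi,0),\ (\xi,0),\ (0,C\xi) &&\text{of type }\bO_1 .
\end{align*}
These chains form a Kronecker frame of class $s-1$.

\emph{Case $\lambda\ge2$.} Here $s\ge2$, and again it suffices to treat a core pair. By Lemma \ref{l.inner}, its inner pair satisfies the hypotheses with $(s-1,\lambda-2)$ in place of $(s,\lambda)$. So it has a Kronecker frame of class $b=s-\lambda+1$, and $2-\delta\le b\le s-1$. Lemma \ref{l.lift} yields a frame of class $s-\lambda$.
\end{proof}

\section{Examples that mark the limits}\label{s.ex}

\subsection{The two families of rank conditions}

\begin{example}[Neither family implies the other]\label{e.indep}
On $\I=\R$ consider the square system
\[
 x_1'+tx_2=q_1,\qquad 0=q_2 .
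\]
It is reducible by Lemma \ref{l.inv}, so its strangeness index is well defined. But $u_1^T=\dim(\ker E\cap\ker F)$ jumps at $t=0$, so there is no admissible sequence. For the adjoint system it is the other way round.
\end{example}

\begin{example}[Both array ranks are needed]
For $x'=q_1$, $tx=q_2$, every $\mathcal E_{[k]}$ has full column rank and $\ker E\cap S_{[k]}=\{0\}$. Yet $m_1$ jumps at $t=0$.
\end{example}

\begin{example}[Singular blocks behind regular local pencils]
The pair
\[
 E=\begin{bmatrix}-t&t^2\\-1&t\end{bmatrix},\qquad F=I,
\]
discussed in \cite[Section 8.4]{ELM}, is not regular, although all its local pencils are. The function $(t,1)$ is annihilated by $E$ and by $T$. The function $x=(1,0)$ gives the independent vectors $Ex=(-t,-1)$ and $Tx=(1,0)$. So the pair is equivalent to the constant pair $\bU_0\oplus\bO_1$.
\end{example}

\subsection{The loss of derivatives is unavoidable}

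\begin{example}[Nilpotent blocks]\label{e.N}
Let $\mu\ge1$, let $g$ be a continuous function, and consider
\[
 J_\mu v'+v=q_1,\qquad z'+g\,v_1'=q_2,\qquad v\in\R^\mu,\ z\in\R .
\]
Here $V_j=R_j=\{v_{\mu-j+1}=\dots=v_\mu=0\}$ for $j\le\mu$. So the pair is regular with index $\mu$, and its Kronecker form can only be $\bN_\mu\oplus\bD$.

Given a transformation into this form, let $\ell^*$ and $\kappa^*$ be the rows of $L$ and $K^{-1}$ that belong to $\bD$. Then $\ell^*Tx=(\kappa^*x)'$ for all $x$, that is, $\kappa=E^*\ell$ and $\kappa'=F^*\ell$. With $\ell=(\ell_1,\dots,\ell_\mu,\ell_0)$ this reads
\[
 \kappa=(g\ell_0,\ell_1,\dots,\ell_{\mu-1},\ell_0),\qquad \kappa'=(\ell_1,\dots,\ell_\mu,0).
\]
Thus $\ell_0$ is constant, and it is nonzero because $\ell\ne0$. We obtain
\[
 \ell=\ell_0\,(g',\dots,g^{(\mu)},1),\qquad \kappa=\ell_0\,(g,\dots,g^{(\mu-1)},1).
\]
If $s\ge\mu$ and $g\in\Cc^s\setminus\Cc^{s+1}$, then $L\notin\Cc^{s-\mu+1}$ and $K\notin\Cc^{s-\mu+2}$. So both exponents in Theorem \ref{t.const}(2) are optimal. For $s\ge\mu+1$ that statement gives $K,L\in\Cc^1$, so the adjoint is reducible and the example applies to Theorem \ref{t.const}(1) as well.

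If $g\in\Cc^{\mu-1}\setminus\Cc^\mu$, no transformation into Kronecker form exists. Nor is there one into any standard canonical form $\{\diag(I,N),\diag(\Omega,I)\}$ with strictly triangular $N$. Its differential part would be scalar, a $\Cc^1$ rescaling would remove $\Omega$, and the computation above would apply.
\end{example}

\begin{example}[Rectangular blocks]\label{e.O}
Let $\eta\ge1$ and $s\ge2\eta$. Choose $g\in\Cc^{s-1}\setminus\Cc^s$ such that $g^{(\eta-1)}$ has no zeros, and put
\[
 Tx=(x',\,c^*x),\qquad c=\Bigl(1,t,\dots,\frac{t^{\eta-2}}{(\eta-2)!},\,g\Bigr)\in\R^\eta,
\]
with $c=g$ if $\eta=1$. Then $V_j=\{c,\dots,c^{(j-1)}\}^\perp$ for $j\le\eta$, and $E^\sharp$ has full row rank. The Kronecker form is the single block $\bO_\eta$.

Suppose a transformation into it has $L\in\Cc^a$. The first $\eta$ components of $w_i$ are $x_1^{(i)}$ for $i=0,\dots,\eta$. Hence $x_1\in\Cc^{a+\eta}$. Let $\eta\ge2$. As $x_1$ spans $V_{\eta-1}$, its last component has no zeros, and the preceding component divided by the last one equals $-g^{(\eta-2)}$. Thus $g\in\Cc^{a+2\eta-2}$. For $\eta=1$ the same follows from $w_0=(x_1,0)$ and $w_1=(x_1',gx_1)$. Therefore
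\[
 a\le s-(2\eta-1).
\]
Passing to the adjoint gives the same bound for $\bU_\eta$, with $K$ in place of $L$.
\end{example}

\section{Main equivalence theorem for pairs of any size}\label{s.main}

\subsection{The theorem}

In Parts A and B the transformations $K$ and $L$ are both at least $\Cc^1$.

\begin{theorem}[Main Equivalence Theorem]\label{t.main}
Let $E,F:\I\to\R^{n\times m}$. In Parts A to C let the pair be sufficiently smooth.
\medskip

\noindent\textbf{Part A (Equivalence of the frameworks).} The following are equivalent.
\begin{description}
\item[(1)] The pair is reducible, that is, $E_j$ and $[E_j\ F_j]$ have constant rank at every level of the basic reduction.
\item[(2)] The strangeness index is well defined.
\item[(3)] The adjoint pair has an admissible sequence.
\item[(4)] $\mathcal E_{[k]}$ and $[\mathcal F_{[k]}\ \mathcal E_{[k]}]$ have constant rank for $k=0,\dots,m$.
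\item[(5)] The pair is equivalent to a direct sum of blocks $\bN_p$, blocks $\bO_p$, and a pair whose leading coefficient has full row rank.
\end{description}

\noindent\textbf{Part B (Constant coefficients).} The following are equivalent.
\begin{description}
\item[(6)] Both the pair and its adjoint satisfy the conditions of Part A.
\item[(7)] The pair has a well-defined strangeness index and an admissible sequence.
\item[(8)] Near each point of $\I$ the pair is equivalent to a constant pair.
\item[(9)] On all of $\I$ the pair is equivalent to a constant pair.
\item[(10)] On all of $\I$ the pair is equivalent to a Kronecker form \eqref{KCF}.
\end{description}
The multiplicities in \eqref{KCF} are the characteristic values $\alpha_p=\alpha_p^\sharp$, $\beta_p$, $\gamma_p$, and
\[
 d=r-\sum_p(p-1)\alpha_p-\sum_p p\,(\beta_p+\gamma_p).
\]
Two such pairs of equal size are equivalent exactly if their $\alpha_p,\beta_p,\gamma_p$ agree.
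\medskip

\noindent\textbf{Part C (Relations between the characteristics).} Under the conditions of Part A,
\begin{align*}
 s_j^S&=\sum_{p\ge j+2}\alpha_p+\sum_{p\ge j+1}\beta_p, &
 v_j^S&=u_{j+1}^{T\sharp}=\sum_{p\le j}\beta_p,\\
 r_j^{T\sharp}&=m-\theta_{j-1}=r+\sum_{p\le j}\alpha_p, &
 \dim(\ker E\cap S_{[k]})&=\theta_k,\\
 \rank\mathcal E_{[k]}&=km+r-\sum_{j=0}^{k-1}\theta_j, &
 \rank[\mathcal F_{[k]}\ \mathcal E_{[k]}]&=(k+1)n-\sum_{j=0}^kv_j^S .
\end{align*}
Under those of Part B, also $r_j^T=r_j^{T\sharp}$, $u_{j+1}^T=\sum_{p\le j}\gamma_p$ and $\theta_\infty=\sum_p\gamma_p$.
\medskip

\noindent\textbf{Part D (Smoothness).} Let $E\in\Cc^s$ and $F\in\Cc^{s-1}$, and let the pair and its adjoint be reducible. Let $\mu,\eta,\varepsilon$ be the largest $p$ with $\alpha_p+\alpha_p^\sharp>0$, $\beta_p>0$, $\gamma_p>0$, respectively, or zero if there is none. If
\[
 s>\lambda:=\max\{\mu,\ 2\eta-1,\ 2\varepsilon-1\},
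\]
then (10) holds with $K,L\in\Cc^{s-\lambda}$. None of the three terms in $\lambda$ can be lowered.

Every regular pair of index $\mu\ge1$ with $E,F\in\Cc^s$, $s\ge\mu$, has a Kronecker form with $K\in\Cc^{s-\mu+1}$ and $L\in\Cc^{s-\mu}$. Both exponents and the condition $s\ge\mu$ are optimal.
\end{theorem}

\begin{proof}
\textbf{Part A.} Statement (1) is equivalent to (2) by Proposition \ref{p.strange}, to (3) by Proposition \ref{p.tract} applied to the adjoint, to (4) by Proposition \ref{p.array}, and to (5) by Proposition \ref{p.half}.

\textbf{Part B.} Part A gives (6)$\Leftrightarrow$(7), and Theorem \ref{t.const} gives (6)$\Rightarrow$(10). The implications (10)$\Rightarrow$(9)$\Rightarrow$(8) are trivial. Assume (8). By Lemma \ref{l.inv}, the pair and its adjoint are reducible near each point. The recursion \eqref{VR} is local and $\I$ is connected, so (6) follows. Lemma \ref{l.inv} also identifies the multiplicities, and the rank of the leading coefficient of \eqref{KCF} gives $d$. Finally, $d$ is determined by $m$ and the other multiplicities, so these classify the pair.

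\textbf{Part C.} These are the formulas of Propositions \ref{p.strange}, \ref{p.tract} and \ref{p.array}, rewritten by means of \eqref{telescope} and the definition of the characteristic values. The last sentence uses $\alpha_p^\sharp=\alpha_p$, and the fact that among the blocks only $\bU_p$ contributes to $\theta_\infty$, namely by one.

\textbf{Part D.} This is Theorem \ref{t.const} together with Examples \ref{e.N} and \ref{e.O}.
\end{proof}

\begin{corollary}
For every sufficiently smooth pair there is a relatively open, dense subset of $\I$ such that the pair is equivalent to a Kronecker form on each of its connected components.
\end{corollary}
\begin{proof}
The rank of a continuous matrix function is locally constant on an open, dense set. Apply this to the finitely many arrays in (4), for the pair and for its adjoint.
\end{proof}

\subsection{Why do the frameworks agree for regular DAEs?}

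Under the conditions of Part B, the strangeness values record the orders of the nilpotent and overdetermined blocks. The tractability values record those of the nilpotent and underdetermined blocks. By Part C, the ranks $r_j^T$ reach their final value at level $\mu$, whereas
\[
 \mu^S=\max\{\mu-1,\eta\}.
\]
For $\mu\ge1$, the familiar relation $\mu^S=\mu-1$ thus fails exactly if there is an overdetermined block of order at least $\mu$.

A regular pair has a Kronecker form by Theorem \ref{t.const}(2). It has no blocks $\bO_p$, and since it is square it has no blocks $\bU_p$ either. So its adjoint is regular with the same values, and the two families carry the same information. Part C then reduces to the relations $s_j^S=\theta_j$ and $r_j^T=m-\theta_{j-1}$ and to the array ranks of \cite[Theorem 8.1]{ELM}. Statement (10) becomes the strong standard canonical form of \cite{ELM2}, which by Part D is available already for $\Cc^\mu$ coefficients.

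\section{Conclusions}

The equivalence of the reduction, strangeness, tractability and derivative array approaches extends to linear DAEs of any size, provided that tractability is applied to the adjoint. The rank conditions for a DAE and its adjoint together characterize the equations whose time dependence can be removed, and the worst-case loss of smoothness in removing it is now known.

We have not formulated a rectangular version of the dissection concept treated in \cite{ELM}. The behavior at points where ranks change and the nonlinear case are also outside the scope of this paper.

\end{document}
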